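# Transformers Need Cube-Root Depth for In-Context Gaussian Kernel Regression Unless They Break Symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

Softmax transformers can perform Gaussian kernel ridge regression (KRR) in context by running Richardson iteration. When the ridge parameter is fixed at the noise variance, this takes $\widetilde O(N)$ blocks for $N$ examples. We ask how much of this depth is necessary.

We answer the question for *symmetric* networks, whose layers treat all examples alike and commute with signed permutations of the input coordinates. The known Richardson and functional-gradient constructions are of this kind. In dimension $d\ge N^\delta$, the optimal depth at polynomial width is $N^{1/3}$ up to logarithmic factors. In dimension $d=(\log N)^a$ with $a>1$, and at subpolynomial width, it is $N^{(a-1)/(3a-2)+o(1)}$. The lower bounds are unconditional, hold at constant accuracy, and allow arbitrary nonlinearities and exact real arithmetic. When the ridge parameter is proportional to $N$, the optimal depth for accuracy $\epsilon$ is $\Theta(\log(1/\epsilon)/\log\log(1/\epsilon))$, which rules out Newton-type convergence in this class.

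We then show that access to token positions reduces the depth polynomially. On randomly ordered prompts, a single-head transformer with embedding dimension $2d+O(1)$ and constant MLP width solves the problem in $\widetilde O(N^{1/4})$ blocks, in every dimension.

## 1 Introduction

In in-context learning (ICL), a transformer with fixed weights reads labeled examples and predicts the label of a query (Garg et al., 2022). One way to explain this ability is to exhibit a learning algorithm that the layers can execute. Such a construction bounds the required depth from above. It does not tell us whether a different mechanism could be much faster.

For linear regression, faster mechanisms exist. Attention can implement gradient descent, but it can also whiten the inputs (von Oswald et al., 2023) and converge at the rate of Newton's method (Fu et al., 2024).

For nonlinear regression, the basic example is Gaussian KRR, whose dual coefficients solve
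$$(K+\lambda I)w^*=y,\qquad K_{ij}=\mathcal K(x_i,x_j).$$
Yan, Li, Kulick and Tang (2026) showed that a softmax transformer can run preconditioned Richardson iteration on this system. Their depth is $O(\log(1/\epsilon))$ when $\lambda$ is proportional to $N$. The Bayes predictor for a Gaussian process has fixed $\lambda$, and there their bound becomes $O(N\log(N/\epsilon))$. Their experiments indicate that longer prompts need more depth, and also that the row-sum preconditioner supplied by softmax gives no acceleration.

This leaves two questions. Must the depth grow polynomially with $N$? Can a transformer of small embedding dimension build a preconditioner that does accelerate? Our answers turn on symmetry. The KRR predictor is unchanged if we reorder the examples, or if we permute and negate input coordinates. Every layer of the Richardson construction respects both symmetries.

| Mechanism | Depth at fixed $\lambda$, in high dimension |
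|---|---|
| Preconditioned Richardson (Yan et al., 2026) | $\widetilde O(N)$ |
| Chebyshev iteration (Young, 2026) | $\widetilde O(N^{1/2})$ |
| Best symmetric network of polynomial width (Theorem 1) | $\widetilde\Theta(N^{1/3})$ |
| Position-dependent masks, random order (Theorem 3) | $\widetilde O(N^{1/4})$ |

The paper makes three contributions.

- **The optimal symmetric depth at fixed regularization** (Theorem 1). We determine the exponent of $N$ as a function of the dimension. Conjugate gradient attains it. Extra heads, learned attention scores, and transformations of the inputs cannot improve it within the stated widths.
- **No second-order convergence** (Theorem 2). In the main regime of Yan et al., the Richardson depth can be improved by a factor of order $\log\log(1/\epsilon)$. No symmetric network of width polynomial in $d$ does better.
- **A faster transformer that breaks symmetry** (Theorem 3). The network stores the inverse of a $\sqrt N\times\sqrt N$ kernel system, one entry per token, and uses it as a preconditioner. Compared with the fixed-$\lambda$ bounds of Yan et al., the depth falls from $\widetilde O(N)$ to $\widetilde O(N^{1/4})$ and the MLP width from $O(N^{11/4}/\sqrt\epsilon)$ to $O(1)$.

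## 2 Related work

**Kernel solvers in context.** Cheng et al. (2024) implement functional gradient descent with kernel attention. Yan et al. (2026) and Kang et al. (2026) implement Richardson iteration. Kang et al. also show that the depth of their solver grows essentially linearly with $N$.

Young (2026) states a depth of $\Theta(\sqrt\kappa\log(1/\epsilon))$ for transformer neural processes, where $\kappa$ is the condition number. The lower-bound argument reduces the network to one polynomial that approximates $1/t$ on an interval. In our setting $\kappa$ is of order $N$. Our constructions fall outside that reduction: one chooses its polynomial from the prompt, and the other does not apply a polynomial in $K$.

**Depth lower bounds.** Chen, Peng and Wu (2024) prove unconditional lower bounds for causal transformers of very small depth. They also explain why lower bounds for unrestricted bidirectional transformers meet a circuit-complexity barrier. We avoid that barrier through symmetry.

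Our hard prompts combine the parity construction of Cai, Fürer and Immerman (1992) with the chain quadratic from first-order optimization (Nesterov, 2004). Fürer (2001) used parity constructions to bound the number of refinement rounds. Berkholz and Nordström (2016) lengthened such constructions by reusing variables, as we do with coordinates. Joshi et al. (2023) study how depth and tensor order limit geometric graph networks. Here every token can attend to every other token, and the long-range dependence has to come from the KRR predictor itself.

**Numerical methods.** The cube-root bound for conjugate gradient under a trace constraint is classical (Axelsson and Lindskog, 1986; Spielman and Woo, 2009). So are momentum (Polyak, 1964) and preconditioning by a subsample (Zhang and Xiao, 2015; Rudi et al., 2017). Sanford et al. (2024) view tokens as parallel processors. Theorem 3 arranges these tools to run with $O(d)$ numbers per token.

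## 3 Preliminaries

### 3.1 In-context learning for kernel ridge regression

After rescaling the inputs by the bandwidth, the kernel is $\mathcal K(x,x')=\exp(-\|x-x'\|^2/2)$. Let $\mathcal H$ be its reproducing kernel Hilbert space. A *prompt* consists of examples $(x_i,y_i)\in\mathbb R^d\times\mathbb R$ for $i\in[N]$ and a query $x_{N+1}$. The KRR predictor is
$$\hat f=\arg\min_{f\in\mathcal H}\ \sum_{i=1}^N(f(x_i)-y_i)^2+\lambda\|f\|_{\mathcal H}^2=\sum_{i=1}^N w_i^*\mathcal K(x_i,\cdot),$$
where $Aw^*=y$ and $A:=K+\lambda I$.

As in Yan et al. (2026), we prepend a dummy token with $x_0=0$ and set $y_0=y_{N+1}=0$. Each token has a *role*: dummy, example or query.

### 3.2 Transformers

**Definition 1 (Transformer).** Token $i$ is initialized with $x_i$, $y_i$, $\|x_i\|^2$, indicators of its role, the constant $1$, and zero coordinates called *registers*. A block applies masked softmax attention and then a one-hidden-layer ReLU MLP, each with a residual connection. A mask is any fixed pattern that specifies which tokens each token may attend to. The output is one coordinate of the query token.

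This is the architecture of Yan et al. (2026). Our lower bounds apply to a different class, which is much more permissive apart from its symmetry. Let $\Gamma$ be the group of $d\times d$ signed permutation matrices.

**Definition 2 (Symmetric network).** A symmetric network of depth $L$ and width $D$ starts from $z_i^0=(x_i,y_i,\text{role of }i)$, with $\Gamma$ acting on $x_i$, and computes
$$z_i^{\ell+1}=U_\ell\Big(z_i^\ell,\ \sum_{j=0}^{N+1}M_\ell(z_i^\ell,z_j^\ell)\Big),\qquad 0\le\ell<L.$$
The states lie in arbitrary sets on which $\Gamma$ acts. Each $M_\ell$ takes values in a real linear representation of $\Gamma$ of dimension at most $D$. The maps $M_\ell$ and $U_\ell$ are arbitrary $\Gamma$-equivariant functions. The output is a function of $z_{N+1}^L$.

The maps may depend on $N,d,\lambda,\epsilon$, and they need not be continuous. Equivariance under the full orthogonal group is a special case.

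We call a transformer *symmetric* if its masks depend only on roles, its attention scores are invariant, and its values and MLPs are equivariant. With $H$ heads and embedding dimension $E$, it is a symmetric network of width $H(E+1)$: the messages are the terms in the softmax numerators and denominators. The Gaussian-kernel constructions of Cheng et al., Kang et al. and Yan et al. are all symmetric networks. So is the input-whitening iteration of von Oswald et al.

## 4 Main Results: Optimal Depth and the Cost of Symmetry

**Assumptions.** Prompts are *bounded*: $\|x_i\|\le B$ and $|y_i|\le1$, for a fixed $B>0$. A network is *$\epsilon$-accurate* if its output is within $\epsilon$ of $\hat f(x_{N+1})$ on every bounded prompt. Implied constants may depend on $B$ and on the quantities that each theorem fixes.

**Theorem 1 (Fixed regularization).** *Fix $\lambda,c,\delta>0$. Let $N\to\infty$ and $N^{-c}\le\epsilon<1$.*

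*(i) In every dimension, there is an $\epsilon$-accurate symmetric single-head transformer with embedding dimension $d+O(1)$ and $O(N^{1/3}\log N)$ blocks. If $d\ge N^\delta$, every $\epsilon$-accurate symmetric network of width $D\le N^c$ has depth*
$$L\ge N^{1/3}/(\log N)^{O(1)}.$$

*(ii) Let $d=(\log N)^{a+o(1)}$ for a fixed $a>1$, and put*
$$\alpha=\frac{a-1}{3a-2}.$$
*Then $N^{\alpha+o(1)}$ blocks suffice in (i), and every $\epsilon$-accurate symmetric network satisfies $LD\ge N^{\alpha-o(1)}$.*

**Theorem 2 (Proportional regularization).** *Fix $\lambda_0,c,\delta>0$. Let $\lambda=\lambda_0N$ and $\epsilon\to0$. For all $N$ and $d$, there is an $\epsilon$-accurate symmetric single-head transformer with embedding dimension $d+O(1)$ and $O(\log(1/\epsilon)/\log\log(1/\epsilon))$ blocks. If $N\ge\log(1/\epsilon)$ and $d\ge(\log(1/\epsilon))^\delta$, every $\epsilon$-accurate symmetric network of width $D\le d^c$ has depth*
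$$L\ge\Big(\frac12-o(1)\Big)\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}.$$

The upper bounds in these two theorems concern depth and embedding dimension. Their MLPs have finite width, which we do not estimate. The next construction controls every size parameter.

**Theorem 3 (Breaking symmetry).** *Fix $\lambda,c>0$. For all large $N$, every $d$ and every $\epsilon\in(0,1)$, there is a single-head transformer with embedding dimension $2d+O(1)$, MLP width $O(1)$, weights bounded by $(N/\epsilon)^{O(1)}$, and*
$$O\big(N^{1/4}\log^{3}(N/\epsilon)\big)$$
*blocks, with the following property. If the examples of any bounded prompt are presented in uniformly random order, the error is at most $\epsilon$ with probability at least $1-N^{-c}$. The constants do not depend on $B$.*

In particular, Theorem 3 covers i.i.d. inputs from any distribution on the ball. A symmetric network ignores the order of the examples, so Theorem 1 also holds under random ordering. The two theorems therefore give a polynomial separation, already in dimension $(\log N)^a$ with $a>2$.

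Appendix A analyzes the iterations, Appendix B constructs the transformers, and Appendix C proves the lower bounds.

**Origin of the cube root.** The hard prompt is a chain of $n$ clusters, each with about $N/n$ examples. Each cluster measures the difference between two consecutive Taylor coefficients of the predictor. The nonzero labels are at one end and the query is at the other.

Keeping the coefficients constant along the chain costs about $\lambda n$ in the regularizer. Letting them decay to zero costs about $N/n^2$ in squared error. The labels therefore affect the query until $n^3\approx N/\lambda$.

**Why global attention does not shorten the chain.** The coefficients belong to monomials of high degree. An equivariant message can carry the sign of such a monomial only if the receiver's input contains nearly all of its coordinates, or if the message space is very large. This sign information therefore travels one cluster per layer.

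Linear ridge regression has no such obstruction. A symmetric network of depth one and width $d^2+d$ solves it exactly by summing $x_jx_j^\top$ and $y_jx_j$.

**Origin of the fourth root.** With position-dependent masks, $k^2$ tokens can invert a $k\times k$ kernel system in $\widetilde O(\sqrt k)$ blocks, by solving for all columns at once. This inverse reduces the condition number of the full system to $\widetilde O(N/k)$. At $k=\sqrt N$, both stages take $\widetilde O(N^{1/4})$ blocks.

## 5 Discussion

Among symmetric networks, conjugate gradient has the optimal depth exponent for Gaussian KRR, and polynomial growth with the prompt length is unavoidable in high dimension. Position information reduces this depth even though the target does not depend on positions.

Our lower bounds are worst-case statements and use exact symmetry. They do not cover models with positional embeddings or generic random weights, including the GPT-style models trained by Yan et al. We do not know whether the exponent $1/4$ is optimal for unrestricted transformers of embedding dimension $O(d)$.

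## References

- O. Axelsson and G. Lindskog. On the rate of convergence of the preconditioned conjugate gradient method. *Numerische Mathematik* 48, 1986.
- C. Berkholz and J. Nordström. Near-optimal lower bounds on quantifier depth and Weisfeiler–Leman refinement steps. *LICS*, 2016.
- J.-Y. Cai, M. Fürer and N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica* 12, 1992.
- L. Chen, B. Peng and H. Wu. Theoretical limitations of multi-layer Transformer. arXiv:2412.02975, 2024.
- X. Cheng, Y. Chen and S. Sra. Transformers implement functional gradient descent to learn non-linear functions in context. *ICML*, 2024.
- D. Fu, T.-Q. Chen, R. Jia and V. Sharan. Transformers learn to achieve second-order convergence rates for in-context linear regression. *NeurIPS*, 2024.
- M. Fürer. Weisfeiler–Lehman refinement requires at least a linear number of iterations. *ICALP*, 2001.
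- S. Garg, D. Tsipras, P. Liang and G. Valiant. What can transformers learn in-context? A case study of simple function classes. *NeurIPS*, 2022.
- C. K. Joshi, C. Bodnar, S. V. Mathis, T. Cohen and P. Liò. On the expressive power of geometric graph neural networks. *ICML*, 2023.
- G. Kang, C. J. Lee and X. Cheng. Transformers can learn posterior predictive distributions in-context. arXiv:2605.26713, 2026.
- M. Leshno, V. Lin, A. Pinkus and S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks* 6, 1993.
- Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
- B. T. Polyak. Some methods of speeding up the convergence of iteration methods. *USSR Computational Mathematics and Mathematical Physics* 4, 1964.
- A. Rudi, L. Carratino and L. Rosasco. FALKON: An optimal large scale kernel method. *NeurIPS*, 2017.
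- C. Sanford, D. Hsu and M. Telgarsky. Transformers, parallel computation, and logarithmic depth. *ICML*, 2024.
- J. R. Shewchuk. An introduction to the conjugate gradient method without the agonizing pain. Technical report, 1994.
- D. A. Spielman and J. Woo. A note on preconditioning by low-stretch spanning trees. arXiv:0903.2816, 2009.
- I. Steinwart, D. Hush and C. Scovel. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Transactions on Information Theory* 52, 2006.
- J. A. Tropp. Improved analysis of the subsampled randomized Hadamard transform. *Advances in Adaptive Data Analysis* 3, 2011.
- J. von Oswald, E. Niklasson, E. Randazzo, J. Sacramento, A. Mordvintsev, A. Zhmoginov and M. Vladymyrov. Transformers learn in-context by gradient descent. *ICML*, 2023.
- M. Yan, D. Li, C. Kulick and S. Tang. Transformers can implement preconditioned Richardson iteration for in-context Gaussian kernel regression. arXiv:2605.08475, 2026.
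- D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks* 94, 2017.
- R. Young. Characterizing the representational capacity of neural processes. arXiv:2605.24210, 2026.
- Y. Zhang and L. Xiao. DiSCO: Distributed optimization for self-concordant empirical loss. *ICML*, 2015.

## Appendix A. Error Analysis of the Iterations

Write $\|u\|_A^2=u^\top Au$. Since $\mathcal K(x,x)=1$ and $K\preceq A$, the reproducing property gives
$$\Big|\sum_iw_i\mathcal K(x_i,x)-\hat f(x)\Big|\le\|w-w^*\|_A. \tag{1}$$
Also, $\|w^*\|_A^2=y^\top A^{-1}y\le N/\lambda$.

### A.1 Conjugate gradient

**Lemma 4.** *Let $K=K_1+K_2$ with $K_1,K_2\succeq0$, $\operatorname{rank}K_1\le R$ and $\operatorname{tr}K_2\le\tau\lambda$. Let $k,j\ge1$ be integers and put $\kappa=1+\tau/k$. After $R+k+j$ steps from zero, conjugate gradient satisfies*
$$\|w-w^*\|_A\le2\sqrt{N/\lambda}\,\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^j.$$

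*Proof.* After $t$ steps, the relative $A$-norm error is at most the maximum of $|p|$ on the spectrum of $A$, for any polynomial $p$ of degree at most $t$ with $p(0)=1$ (Shewchuk, 1994).

By Weyl's inequality, all but the largest $R+k$ eigenvalues of $A$ lie in $[\lambda,\kappa\lambda]$. For each of these largest eigenvalues $\sigma_i$, include the factor $1-z/\sigma_i$ in $p(z)$. These factors have modulus at most one on the remaining eigenvalues. Multiply by the degree-$j$ Chebyshev polynomial of $[\lambda,\kappa\lambda]$, normalized at zero. ∎

To approximate the method by MLPs, we need continuous updates. For $\zeta>0$, set $w_0=0$, $p_0=y$, $r_t=y-Aw_t$, and
$$w_{t+1}=w_t+\frac{r_t^\top p_t}{p_t^\top Ap_t+\zeta}\,p_t,\qquad p_{t+1}=r_{t+1}+\frac{\|r_{t+1}\|^2}{\|r_t\|^2+\zeta}\,p_t. \tag{2}$$
At $\zeta=0$ this is conjugate gradient.

**Lemma 5.** *Fix $N,d,\lambda,t$. Suppose $t$ steps of conjugate gradient give $A$-norm error at most $\epsilon/4$ on all bounded prompts. Then for sufficiently small $\zeta$, $t$ steps of (2) give error at most $\epsilon/2$ on all bounded prompts.*

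*Proof.* Each step of (2) moves part of the way to the minimizer of the error along $p_t$. Hence the error never increases.

If the claim fails, compactness gives $\zeta_j\to0$ and a convergent sequence of prompts with errors above $\epsilon/2$. Run conjugate gradient on the limiting prompt. Stop at step $t$, or earlier if it reaches $w^*$. All denominators used before stopping are positive. The iterates up to that step are therefore jointly continuous in $\zeta$ and the prompt. For large $j$, the error at that step is below $\epsilon/2$, and it cannot increase afterwards. This is a contradiction. ∎

### A.2 Inexact Richardson iteration with momentum

**Lemma 6.** *Let $T=Q^{-1}HQ$, where $H$ is symmetric with spectrum in $[1,\kappa]$ and $\kappa>1$. Put $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Suppose $u_0=u_{-1}=0$ and*
$$u_{t+1}=u_t+(1-\rho)^2\,T(u^*-u_t)+\rho^2(u_t-u_{t-1})+\Delta_t. \tag{3}$$
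*Then*
$$\|u_t-u^*\|\le\|Q\|\,\|Q^{-1}\|\Big((2t+1)\rho^t\|u^*\|+\kappa\max_{j<t}\|\Delta_j\|\Big).$$

*Proof.* Expand $Q(u_t-u^*)$ in an eigenbasis of $H$. Since $(1-\rho)^2\kappa=(1+\rho)^2$, each eigenvalue $h$ satisfies $1+\rho^2-(1-\rho)^2h=2\rho\cos\varphi$ for some real $\varphi$.

The corresponding scalar recurrence has fundamental solution $g_t=\rho^t\sin((t+1)\varphi)/\sin\varphi$, interpreted as a limit when $\sin\varphi=0$. Thus $|g_t|\le(t+1)\rho^t$. The initial error is multiplied by $g_t-\rho^2g_{t-1}$, and the perturbation at step $j$ is multiplied by $g_{t-1-j}$. Finally, $\sum_t(t+1)\rho^t=(1-\rho)^{-2}\le\kappa$. ∎

Let $k=\lfloor\sqrt N\rfloor$, and let $F\in\mathbb R^{N\times k}$ consist of the first $k$ columns of the identity. Put $\lambda'=\lambda/2$ and $K'=K+\lambda'I$. Define
$$G=(F^\top AF)^{-1},\qquad P=\frac1{\lambda'}\big(I-FGF^\top K'\big). \tag{4}$$

**Lemma 7.** *Fix $\lambda,c>0$, and let $N$ be large. There is a deterministic $\kappa=O(\sqrt N\log N)$ with the following property. With probability at least $1-N^{-c}$ over the order of the examples, $T=PA$ satisfies the hypothesis of Lemma 6 with $\|Q\|\|Q^{-1}\|=O(N)$.*

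*Proof.* Let $\Phi=(K')^{1/2}$, with columns $\phi_i$, and let $C=\lambda'I+\sum_{i\le k}\phi_i\phi_i^\top$. The Woodbury identity gives
$$P=(\lambda'I+FF^\top K')^{-1}=\Phi^{-1}C^{-1}\Phi.$$
Since $A$ commutes with $\Phi$, we have $PA=Q^{-1}HQ$ with $Q=C^{1/2}\Phi$ and $H=C^{-1/2}AC^{-1/2}$. Both $C$ and $K'$ have spectrum in $[\lambda',N+\lambda]$, which bounds the condition number of $Q$. Also $C\preceq A$, so $H\succeq I$. It remains to prove $A\preceq\kappa C$.

We use the matrix Chernoff bound for sampling without replacement (Tropp, 2011, Theorem 2.2). Let $X_1,\dots,X_N$ be positive semidefinite $N\times N$ matrices of norm at most $b$ that sum to $I$. Then the sum of a uniformly random $k$ of them dominates $\frac{k}{2N}I$, except with probability at most $N\exp(-k/(8Nb))$.

Take $\omega=8(c+1)(2+\lambda')(N/k)\log N$, which is at most $N$ for large $N$, and set
$$X_i=(K'+\omega I)^{-1/2}\Big(\phi_i\phi_i^\top+\frac\omega NI\Big)(K'+\omega I)^{-1/2}.$$
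Since $\|\phi_i\|^2=1+\lambda'$, we may take $b=(2+\lambda')/\omega$. Up to relabeling, the first $k$ examples form a uniform sample. Hence, with probability at least $1-N^{-c}$,
$$K'\preceq\frac{2N}{k}\sum_{i\le k}\phi_i\phi_i^\top+\omega I.$$
This gives $A\preceq\kappa C$ with $\kappa=\max\{2N/k,\ 1+\omega/\lambda'\}$. ∎

## Appendix B. Construction of Transformers

Both constructions use the dummy-token attention of Yan et al. (2026), with an adjustable dummy score. Let token $i$ attend to the dummy token and to a set $I(i)$ of examples. Give example $j$ the score $-\|x_i-x_j\|^2/2$, and give the dummy the score $\log Z$. These scores are bilinear in the token embeddings. If a register $u$ vanishes on the dummy, the head returns
$$\frac{\sum_{j\in I(i)}\mathcal K(x_i,x_j)u_j}{Z+\sum_{j\in I(i)}\mathcal K(x_i,x_j)}. \tag{5}$$

### B.1 The symmetric transformer

**Proposition 8.** *Under the hypothesis of Lemma 5, there is an $\epsilon$-accurate symmetric single-head transformer with embedding dimension $d+O(1)$ and $O(t)$ blocks.*

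*Proof.* First allow arbitrary continuous tokenwise maps on the scalar coordinates. Example $i$ stores the $i$th entries of the vectors in (2), and the dummy stores zeros.

Use (5) with $Z=1$ and $I(i)=[N]$. With the dummy indicator as a second value, the same head also returns the reciprocal of the denominator. That reciprocal lies in $[1/(N+1),1]$, so a continuous tokenwise map recovers the numerator. This computes products with $K$ and the final prediction.

Inner products are computed by a tokenwise product followed by uniform attention over the examples. Hence one step of (2) takes $O(1)$ blocks and $O(1)$ registers. By (1) and Lemma 5, the prediction error is at most $\epsilon/2$.

One-hidden-layer ReLU networks approximate continuous maps uniformly on compact sets (Leshno et al., 1993). The set of prompts is compact, and all layers are continuous. We can therefore replace the finitely many tokenwise maps by residual MLPs while changing the output by at most $\epsilon/2$. These MLPs touch only scalar coordinates, and the masks depend only on roles. The transformer is thus symmetric. ∎

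**Proof of the upper bounds in Theorems 1 and 2.** For fixed $\lambda$, Lemma 4 with $k=\lceil\tau^{1/3}\rceil$ shows that
$$t=O\big(R+(1+\tau^{1/3})\log(N/\epsilon)\big)$$
steps suffice. Taking $R=0$ and $\tau=N/\lambda$ proves the upper bound in Theorem 1(i).

For Theorem 1(ii), put $\sigma=1/(3a-2)$, so that
$$\sigma(a-1)=(1-\sigma)/3=\alpha. \tag{6}$$
Let $r=\lfloor\sigma\log N/\log\log N\rfloor$. In the expansion
$$\mathcal K(x,x')=\exp\Big(-\frac{\|x\|^2+\|x'\|^2}{2}\Big)\sum_{j\ge0}\frac{(x^\top x')^j}{j!},$$
let $K_1$ collect the terms with $j<r$. Then
$$\operatorname{rank}K_1\le\binom{d+r}{r}\le N^{\sigma(a-1)+o(1)},\qquad\operatorname{tr}K_2\le\frac{NB^{2r}}{r!}=N^{1-\sigma+o(1)}.$$
By (6), $t=N^{\alpha+o(1)}$ steps suffice.

For Theorem 2, take $R=0$, $\tau=1/\lambda_0$ and $j=k$. The error in Lemma 4 is at most $2\lambda_0^{-1/2}(4\lambda_0k)^{-k}$. This is below $\epsilon/4$ for some $k=O(\log(1/\epsilon)/\log\log(1/\epsilon))$. ∎

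### B.2 The transformer of Theorem 3

**Overview.** The construction uses four operations on registers of magnitude at most $N^{O(1)}$. Each has error at most $\zeta$, which is chosen at the end.

1. *Linear updates.* A constant-width MLP applies any linear map to the scalar registers exactly, since $u=\mathrm{ReLU}(u)-\mathrm{ReLU}(-u)$. This includes clearing a register.
2. *Copies and sums.* Uniform attention under a mask copies a register from a prescribed token, or sums it over a prescribed set of $k$ tokens.
3. *Kernel sums.* Multiplying (5) by $Z$ gives its numerator with error at most $N^2\|u\|_\infty/Z$. Take $Z=N^{O(1)}/\zeta$.
4. *Products.* If $g$ is the tent map, then $u-\sum_{j=1}^{J}4^{-j}g^{\circ j}(u)$ is within $4^{-J}$ of $u^2$ on $[0,1]$ (Yarotsky, 2017). After rescaling, the identity $4uv=|u+v|^2-|u-v|^2$ gives a product in $O(\log(N/\zeta))$ blocks of constant MLP width.

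A token that should receive nothing attends only to the dummy. The dummy attends only to itself, so its registers remain zero.

**Read-in phase.** Assign distinct pairs $(i,j)\in[k]^2$ to $k^2$ of the example positions. Each of these tokens keeps its own example and also serves as one cell of a table. Cell $(i,j)$ copies $x_i$ and $\|x_i\|^2$ into $d+1$ spare coordinates.

Each cell also obtains $\mathbf 1\{i=j\}$. For this, diagonal cells attend to themselves, all other tokens attend to the dummy, and the value is the example indicator.

**Iteration phase I: the table.** Column $j$ of $G$ solves a system with matrix $F^\top AF$ and right-hand side the $j$th unit vector. Apply (3) to all $k$ systems at once, with $T=F^\top AF/\lambda$, $Q=I$ and $\kappa=1+k/\lambda$. Cell $(i,j)$ stores entry $i$ of the iterate for column $j$.

One kernel sum performs all $k$ matrix-vector products. Each cell attends to its own column, with scores computed from the copied inputs. By Lemma 6, after $O(\sqrt k\log(N/\zeta))$ blocks, cell $(i,j)$ holds $G_{ij}$ with error at most $N^{O(1)}\zeta$.

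**Iteration phase II: the full system.** Apply (3) with $T=PA$, $u^*=w^*$ and the value of $\kappa$ from Lemma 7. Example $i$ stores entry $i$ of the iterate $w$. The required direction is $T(w^*-w)=P(y-Aw)$. Following (4), it is computed in three steps.

1. Two kernel sums give $v=y-Aw$ and $v'=K'v$.
2. Cell $(i,j)$ copies $v'_j$ and multiplies it by its table entry.
3. Example $i\le k$ sums row $i$ of these products, and the other examples receive zero. This gives $FGF^\top K'v$, and a linear update gives $Pv$.

We run $O(\sqrt\kappa\log(N/\zeta))$ iterations, each using $O(\log(N/\zeta))$ blocks.

**Read-out phase.** One more kernel sum writes $\sum_i\mathcal K(x_{N+1},x_i)w_i$ to the query token.

**Analysis (proof of Theorem 3).** Work on the event of Lemma 7. In either iteration phase, the condition number of $Q$, the norm of the solution, $\kappa$, and $\sup_t(2t+1)\rho^t$ are all at most $N^{O(1)}$. As long as all earlier perturbations have norm at most one, Lemma 6 bounds the current iterate by a fixed power of $N$.

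Since $\|K\|\le N$ and $\|G\|\le1/\lambda$, the intermediate registers are then also bounded by a fixed power of $N$. The next perturbation, including the effect of the table error, therefore has norm at most $N^{O(1)}\zeta$. None of these exponents depends on $t$ or $\zeta$.

Take $\zeta=\epsilon N^{-C}$ with $C$ sufficiently large. By induction, all perturbations have norm at most $N^{O(1)}\zeta\le1$. Lemma 6 gives $\|w-w^*\|\le N^{O(1)}\zeta$ at the end. The prediction error is at most $\sqrt N\|w-w^*\|+\zeta\le\epsilon$.

The number of blocks is $O(\sqrt k\log(N/\epsilon)+\sqrt\kappa\log^2(N/\epsilon))$, which is within the stated bound. All weights are at most $(N/\epsilon)^{O(1)}$. The bound on the inputs was never used. ∎

## Appendix C. Depth Lower Bounds

### C.1 Chain prompts

Fix integers $1\le q\le r$ and $n\ge1$. A *block system* is a sequence $S_0,\dots,S_n$ of $r$-element subsets of $[d]$ with three properties:

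- $S_0$ is disjoint from all other blocks, and consecutive blocks are disjoint.
- At least $q$ coordinates belong to no block. We call them *spare*.
- $|S_{e'}\setminus(S_{e-1}\cup S_e)|\ge q$ whenever $1\le e\le n$ and $e'\notin\{e-1,e\}$.

**Lemma 9.** *Let $k=\lfloor d/(2r)\rfloor-1\ge1$. A block system exists whenever $n\le k^{r-q}/2^r$.*

*Proof.* Reserve $r$ coordinates for $S_0$ and $r$ spare coordinates. From the rest, form $2r$ disjoint groups of size $k$.

At most $2^rk^q$ words of $[k]^r$ are within Hamming distance less than $q$ of a given word. We can therefore choose $n$ words greedily with pairwise distance at least $q$. Let the $e$th word select one coordinate from each of the first $r$ groups if $e$ is odd, and from each of the last $r$ groups if $e$ is even. This defines $S_e$.

Blocks whose indices have opposite parity are disjoint. Hence $S_{e'}$ meets at most one of $S_{e-1}$ and $S_e$, and the distance bound gives the third property. ∎

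For a vector or diagonal matrix of signs $\xi$, write $\chi_e(\xi)=\prod_{j\in S_e}\xi_j$. Define sets of vectors in $\{0,\pm1\}^d$ by
$$\Xi_e=\{\xi:\ \operatorname{supp}\xi=S_{e-1}\cup S_e,\ \chi_{e-1}(\xi)=-\chi_e(\xi)\}\quad(1\le e\le n),$$
$$\Xi_{n+1}=\{\xi:\ \operatorname{supp}\xi=S_n\}.$$

A *chain prompt* has clusters $1,\dots,n+1$, built as follows.

- Cluster $e$ consists of the points $t\xi$ with $\xi\in\Xi_e$ and $t$ in a finite set of positive scales. Within a cluster, all points have the same multiplicity.
- Clusters $1,\dots,n$ have label zero. In cluster $n+1$, the label of $t\xi$ is $\chi_n(\xi)$ times a function of $t$.
- All remaining examples equal $(0,0)$, and the query is supported in $S_0$.

The *blocks of cluster $e$* are $S_{e-1}$ and $S_e$, or only $S_n$ when $e=n+1$. The support of a cluster contains no other block.

### C.2 Symmetric networks advance one cluster per layer

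**Proposition 10.** *Suppose a symmetric network has width $D<\binom dq$ and depth $L\le n/2$. Then its output on a chain prompt does not change when all labels are negated.*

*Proof.* For $\beta\in\{\pm1\}$, let $z^\ell_\beta(x)$ be the state of a token with input $x$ when all labels are multiplied by $\beta$. Tokens with the same input and role have the same state, and we suppress the role. Call the dummy, the query and the examples $(0,0)$ *special*.

Let $\Gamma_0$ be the group of diagonal sign matrices that equal $+1$ on $S_0$. Call a pair $(g,\beta)\in\Gamma_0\times\{\pm1\}$ *$\ell$-admissible for cluster $e$* if $g$ has the same parity $\pi$ on each block of that cluster, and
$$\pi=1\ \text{ if }e\le\ell+1,\qquad\pi=\beta\ \text{ if }e\ge n+1-\ell.$$
Such a $g$ permutes the cluster. Admissibility depends only on the entries of $g$ on the support of the cluster. It also becomes more restrictive as $\ell$ grows. For special tokens, every pair counts as admissible.

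We prove by induction on $\ell\le L$ that
$$z^\ell_\beta(gx)=g\,z^\ell_1(x)\quad\text{whenever $(g,\beta)$ is $\ell$-admissible for the token }x. \tag{7}$$
The proposition is the case in which $x$ is the query, $g=I$ and $\beta=-1$.

For $\ell=0$, only the labels in cluster $n+1$ need checking. There the factors $\beta$ and $\chi_n(g)=\beta$ cancel.

Assume (7) for some $\ell<L$. Fix a token $x$, and let
$$v_{e,\beta}(x)=\sum_{x'\text{ in cluster }e}M_\ell\big(z^\ell_\beta(x),z^\ell_\beta(x')\big)$$
be the message that it receives from cluster $e$. If $(h,\beta)$ is $\ell$-admissible both for $x$ and for cluster $e$, then substituting $hx'$ for $x'$ and applying (7) gives
$$v_{e,\beta}(hx)=h\,v_{e,1}(x). \tag{8}$$

*Step 1: the vector $v=v_{e,1}(x)$ is fixed by all sign changes on $Y:=[d]\setminus(\operatorname{supp}x\cup S_0)$.*

Intersect the blocks of cluster $e$ with $Y$. This gives at most two disjoint sets $Y_1,Y_2$. By the block-system properties, each is empty or has at least $q$ elements. Consider the sign changes supported on $Y$ that have parity $1$ on each $Y_j$. By (8) with $\beta=1$, they fix $v$.

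The diagonal sign matrices act as commuting involutions on the message space. We can therefore write $v=\sum_{W\subseteq[d]}v_W$, where each diagonal sign matrix $g$ multiplies $v_W$ by $\prod_{j\in W}g_j$.

Suppose $v_W\ne0$. The character of $W$ is trivial on the subgroup just described, so $W\cap Y$ is a union of some of the $Y_j$. In particular, $W$ contains no spare coordinate. If $W\cap Y$ were nonempty, we would have $q\le|W|\le d-q$. Permutation matrices would then map $v_W$ to nonzero eigenvectors for all $\binom d{|W|}$ characters of that size. These eigenvectors are linearly independent, which contradicts $D<\binom dq$. Hence $W\cap Y=\emptyset$, as required.

*Step 2: admissible pairs extend to each cluster.*

Let $(g,\beta)$ be $(\ell+1)$-admissible for $x$. We construct $h\in\Gamma_0$ that agrees with $g$ outside $Y$ and makes $(h,\beta)$ $\ell$-admissible for cluster $e$. Every block of cluster $e$, other than $S_0$ and the blocks of the cluster containing $x$, meets $Y$. Its parity can therefore be set freely.

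Suppose first that $x$ lies in a cluster $e_0$ with $|e-e_0|\le1$. Let $\pi$ be the parity of $g$ on that cluster, and give all blocks of cluster $e$ this parity. If $e\le\ell+1$, then $e_0\le\ell+2$, so $\pi=1$. If $e\ge n+1-\ell$, then $e_0\ge n-\ell$, so $\pi=\beta$.

Otherwise, $x$ is special or its cluster shares no block with cluster $e$. Choose parity $1$ if $e\le\ell+1$, and parity $\beta$ if not. The two admissibility conditions cannot both apply, because $2\ell<n$.

In both cases, the parity chosen for $e=1$ is $1$, which agrees with the fixed signs on $S_0$.

*Step 3: completing the induction.*

Since $hx=gx$, equation (8) and Step 1 give
$$v_{e,\beta}(gx)=h\,v_{e,1}(x)=g\,v_{e,1}(x)$$
for every cluster $e$. Messages from special tokens obey the same relation directly by (7), since $g$ fixes their inputs. Summing all messages and using the equivariance of $U_\ell$ proves (7) for $\ell+1$. ∎

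KRR is linear in the labels. A network as in Proposition 10 therefore has error at least $|\hat f(x_{N+1})|$ on one of the two prompts. It remains to make this prediction large.

### C.3 The KRR predictor crosses the chain

Throughout this subsection, let
$$s=\min\{B,1\}/\sqrt{2r},\qquad\gamma(x)=\exp(-\|x\|^2/2).$$
All scales will be at most $s$. Thus all inputs have norm at most $\min\{B,1\}$, and $\gamma\ge\exp(-1/2)>1/2$ on them.

For $e\le n$, the uniform distribution on $\Xi_e$ has density $1-\chi_{e-1}\chi_e$ with respect to independent uniform signs on $S_{e-1}\cup S_e$. Hence, for any function $\varphi$,
$$\mathbb E_{\xi\in\Xi_e}[\chi_{e-1}\varphi]=\mathbb E_{\text{uniform}}[(\chi_{e-1}-\chi_e)\varphi]. \tag{9}$$

At a single scale, a cluster measures a mixture of Taylor coefficients of many degrees. Several scales let us isolate the degree we need.

**Lemma 11.** *Let $J\ge\max\{r,6\}$, and define*
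$$\Lambda=\frac{4J(2J)^r}{r!},\qquad u_j=\cos\frac{(2j-1)\pi}{4J}\quad(j\in[J]).$$
*Let $p(u)=\sum_kc_ku^k$ be an even or odd entire function with $|p(u)|\le R\exp(|u|^2/2)$ on $\mathbb C$. Then*
$$|c_r|\le\Lambda\Big(\max_j|p(u_j)|+2R(2/J)^J\Big).$$

*Proof.* Cauchy's estimate on the circle $|u|=\sqrt k$ gives $|c_k|\le R(3/k)^{k/2}$. The Taylor polynomial $p_0$ of degree less than $2J$ is therefore within $2R(2/J)^J$ of $p$ on $[-1,1]$.

The points $\pm u_j$ are the zeros of the Chebyshev polynomial $T_{2J}$. By discrete orthogonality, $p_0=\sum_{k<2J}b_kT_k$ with $|b_k|\le2\max_j|p_0(u_j)|$.

The Chebyshev differential equation gives $T_k^{(i+2)}(0)=-(k^2-i^2)T_k^{(i)}(0)$. Together with $|T_k(0)|\le1$ and $|T_k'(0)|\le k$, this yields $|T_k^{(r)}(0)|\le k^r$. Summing over $k<2J$ and dividing by $r!$ proves the claim. ∎

**Proposition 12 (Fixed regularization).** *Take a block system, and let $J,\Lambda$ be as in Lemma 11. Suppose that $N\ge4^rJ(n+1)$, that $(2/J)^J\le N^{-1/2}$, and that*
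$$(n+1)^3\le\frac{Ns^{2r}}{64^2(1+\sqrt\lambda)^2J\Lambda^4}. \tag{10}$$
*Then some bounded chain prompt with $N$ examples has $|\hat f(x_{N+1})|\ge1$.*

*Proof.* Put $\mu=(8\Lambda)^{-1/r}\le1$. Use the scales $su_j$ in clusters $1,\dots,n$, and the scales $\mu su_j$ in cluster $n+1$. Let $m$ be the largest multiple of $4^r$ with $mJ(n+1)\le N$. Place $m$ examples at each scale of each cluster, spread equally over the sign vectors. Then $m\ge N/(2J(n+1))$.

The elements of $\mathcal H$ are the functions $f(x)=\gamma(x)\sum_\nu a_\nu x^\nu$ for which $\|f\|_{\mathcal H}^2=\sum_\nu\nu!\,a_\nu^2$ is finite (Steinwart et al., 2006). By Cauchy–Schwarz,
$$|(f/\gamma)(x)|\le\|f\|_{\mathcal H}\exp(\|x\|^2/2)\qquad\text{for }x\in\mathbb C^d.$$
Let $\theta_e(f)$ be the coefficient of the monomial $x^{S_e}=\prod_{j\in S_e}x_j$ in $f/\gamma$.

Label the examples by
$$f^\circ(x)=\gamma(x)\sum_{e=0}^nx^{S_e}.$$
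On cluster $e\le n$, only two monomials are nonzero, and they cancel. On cluster $n+1$, the labels have the required form and modulus at most $(\mu s)^r$. This is therefore a chain prompt.

Let $h=\hat f-f^\circ$. Comparing the KRR objective at $\hat f$ and at $f^\circ$ gives
$$\sum_ih(x_i)^2+\lambda\|\hat f\|_{\mathcal H}^2\le\lambda(n+1).$$
In particular, both $\hat f$ and $h$ have norm at most $2\sqrt{n+1}$. Let $\rho_e$ be the largest root mean square of $h$ over a single scale of cluster $e$. Then $m\sum_e\rho_e^2\le\lambda(n+1)$, so
$$\sum_{e=1}^{n+1}\rho_e\le(n+1)\sqrt{\lambda/m}. \tag{11}$$

For $e\le n$, consider $p(u)=\mathbb E_{\xi\in\Xi_e}[\chi_{e-1}(\xi)\,(h/\gamma)(us\xi)]$. By (9), a monomial contributes only if its set of odd exponents is $S_{e-1}$ or $S_e$. Hence $p$ is even or odd, and its coefficient of $u^r$ is $s^r(\theta_{e-1}(h)-\theta_e(h))$. With $\eta=4\sqrt{(n+1)/N}$, Lemma 11 gives
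$$s^r|\theta_{e-1}(h)-\theta_e(h)|\le\Lambda(2\rho_e+\eta).$$
The same argument on cluster $n+1$ gives $(\mu s)^r|\theta_n(h)|\le\Lambda(2\rho_{n+1}+\eta)$.

Sum these bounds along the chain, and then apply (11) and (10):
$$|\theta_0(h)|\le\frac{8\Lambda^2}{s^r}\sum_{e=1}^{n+1}(2\rho_e+\eta)\le\frac{32\Lambda^2(1+\sqrt\lambda)}{s^r}\sqrt{\frac{J(n+1)^3}{N}}\le\frac12.$$
Thus $\theta_0(\hat f)\ge1/2$. The same inequalities show that $\Lambda\eta\le s^r/4$.

Finally, apply Lemma 11 to $\mathbb E[\chi_0(\xi)(\hat f/\gamma)(us\xi)]$, where $\xi$ is a uniform sign vector with support $S_0$. This yields
$$\frac{s^r}2\le2\Lambda\max_{j,\xi}|\hat f(su_j\xi)|+\frac{s^r}4.$$
So some query $su_j\xi$ has prediction of modulus at least $s^r/(8\Lambda)=(\mu s)^r$. Dividing all labels by $(\mu s)^r$ completes the proof. ∎

**Proposition 13 (Proportional regularization).** *Take a block system, and suppose $\lambda=\lambda_0N$ and $N\ge4^r(n+1)$. Then some bounded chain prompt with $N$ examples has*
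$$|\hat f(x_{N+1})|\ge\Big(\frac{s^{2r}}{6(1+\lambda_0)(n+1)}\Big)^{n+1}.$$

*Proof.* Use the single scale $s$. Give each cluster $m$ examples, where $m\ge N/(2(n+1))$ is a multiple of $4^r$. Let $\psi_e\in\mathbb R^N$ equal $\chi_{e-1}(\xi)$ at each point $s\xi$ of cluster $e$, and zero elsewhere. Take $y=\psi_{n+1}$ and $x_{N+1}=s\mathbf 1_{S_0}$.

For uniform signs on a set $Y\supseteq S_{e'}$,
$$\mathbb E\big[\chi_{e'}(\xi)\exp(s\,x^\top\xi)\big]=\prod_{j\in S_{e'}}\sinh(sx_j)\prod_{j\in Y\setminus S_{e'}}\cosh(sx_j).$$
Let $x=s\xi'$ with $\xi'\in\{0,\pm1\}^d$. This expression vanishes unless $S_{e'}\subseteq\operatorname{supp}x$. Otherwise it equals $\chi_{e'}(\xi')$ times a factor that is at least $s^{2r}$ and depends on $x$ only through its support.

Combining this with (9) gives $K\psi_e=\sum_{e'}\Theta_{e'e}\psi_{e'}$ for a tridiagonal matrix $\Theta$ whose entries next to the diagonal have modulus at least $ms^{2r}/3$. Likewise, $\sum_i\mathcal K(x_{N+1},x_i)(\psi_e)_i$ vanishes for $e>1$ and has modulus at least $ms^{2r}/3$ for $e=1$.

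The vectors $\psi_e$ are orthogonal and have equal norms, so $\Theta$ is symmetric and $0\preceq\Theta\preceq NI$. The coefficient of $\psi_1$ in $w^*$ is $[(\Theta+\lambda I)^{-1}]_{1,n+1}$. By Cramer's rule, its modulus is
$$\frac{\prod_{e=1}^n|\Theta_{e,e+1}|}{\det(\Theta+\lambda I)}.$$
Hence $|\hat f(x_{N+1})|\ge\big(ms^{2r}/(3(N+\lambda))\big)^{n+1}$, which gives the claim. ∎

### C.4 Analysis

**Proof of the lower bounds in Theorem 1.** Put $J=\lceil\log N/\log\log N\rceil$, so that $(2/J)^J=N^{-1+o(1)}$. We will take $r\le J$ and $n\le N^{1/3}$, so $N\ge4^rJ(n+1)$ for large $N$.

By Propositions 10 and 12, an $\epsilon$-accurate network with $\epsilon<1$ has $L>n/2$ whenever three conditions hold: the bound of Lemma 9, inequality (10), and $D<\binom dq$.

(i) Take the constants $q=\lceil(c+1)/\delta\rceil$ and $r=q+\lceil1/\delta\rceil$. Then $\binom dq>N^c$ for large $N$, and Lemma 9 allows every $n\le N^{1/3}$. Here $s$ is constant and $\Lambda=O((\log N)^{r+1})$. Thus (10) holds for some $n\ge N^{1/3}/(\log N)^{O(1)}$.

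(ii) Take $\sigma=1/(3a-2)$, $r=\lfloor\sigma J\rfloor$ and $q=\lceil\zeta r\rceil$ for a fixed $\zeta\in(0,1)$. Then
$$\Lambda\le4J(6J/r)^r=N^{o(1)},\qquad s^{2r}=N^{-\sigma+o(1)}.$$
By (6), inequality (10) allows $n$ up to $N^{\alpha-o(1)}$. Lemma 9 allows $n$ up to $N^{(1-\zeta)\alpha-o(1)}$. Moreover, $\binom dq\ge(d/q)^q\ge N^{\zeta\alpha-o(1)}$.

Suppose $D\le N^\omega$ for a fixed $0\le\omega<\alpha$. Choosing $\zeta$ arbitrarily close to $\omega/\alpha$ from above gives $L\ge N^{\alpha-\omega-o(1)}$. Applying this on an arbitrarily fine finite grid of values of $\omega$ proves $LD\ge N^{\alpha-o(1)}$. ∎

**Proof of the lower bound in Theorem 2.** Take the constants $q=\lfloor c\rfloor+1$ and $r=q+\lceil1/\delta\rceil$. For a fixed $\zeta\in(0,1)$, put
$$n=\Big\lfloor(1-\zeta)\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}\Big\rfloor.$$
For small $\epsilon$ we have $\binom dq>d^c$. Since $n=o(\log(1/\epsilon))$, the hypotheses of Lemma 9 and Proposition 13 also hold. The resulting prompt satisfies
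$$|\hat f(x_{N+1})|\ge\epsilon^{1-\zeta+o(1)}>\epsilon.$$
Proposition 10 then forces $L>n/2$. Since $\zeta$ was arbitrary, the theorem follows. ∎
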